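# Conditional Random Coefficient Models with Selection on Unobserved Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-sectional estimators of random coefficient (RC) distributions usually require an instrument or a treatment that is exogenous given the controls. This paper lets a scalar treatment be confounded by an unobserved type with $K$ values. Each type has its own nonparametric RC distribution with an exponential moment, and no instrument, proxy or panel is used.

The joint law of coefficients and treatment is identified if the selection probabilities are linearly independent over the polynomials and the types satisfy a generic rank condition. For smooth models with bounded treatment and no redundant type, both conditions are also necessary for identification to survive a small contamination of the population. Under uniform finite-order versions of the conditions, conditional moments of the coefficients can be estimated at the rate of generic machine learning regressions. Their averages admit root-$n$ inference if that rate is faster than $n^{-1/4}$.

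For bounded variables, logit selection and a treatment density bounded below, the exact minimax rates for the laws of slope and intercept are derived, with no rank or separation condition. In Wasserstein distance the slope law has rate $1/\log n$, the same as under random assignment. The intercept law has the slower rate $\log\log n/\log n$.

## 1 Introduction

A standard way to describe heterogeneous responses to a treatment $W$ is the random coefficient model
$$Y=B_0+B_1W .$$
The slope $B_1$ is the individual effect and the intercept $B_0$ is the untreated outcome. Martin (2022) weakens the classical independence of $B=(B_0,B_1)$ and $W$ to independence given many controls $X$, and estimates the conditional RC density with machine learning (ML) methods.

His application concerns the effect of stock market beliefs on investment. It reveals two behavioral types, and 75 controls explain little of who belongs to which. This finding puts the identifying assumption in question. If the unobserved type also shapes beliefs, then $B$ and $W$ remain dependent given $X$. Can the distribution of effects still be learned?

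This paper answers the question under the assumption $B\perp W\mid X,U$, where $U$ is an unobserved type with finitely many values. The treatment now shifts both the composition of types and the outcome distribution within each type, so there is no exclusion restriction.

First, Theorem 2.1 identifies the joint law of $(B,W)$ given $X$, with nonparametric selection and nonparametric light-tailed RC distributions. It needs one condition on selection and one on the types. For smooth models with bounded treatment and no redundant type, these conditions characterize identification that is robust to contamination.

Second, the proof yields a closed-form estimator. Under finite-order versions of the two conditions, conditional moments of $B$ are smooth functions of finitely many regressions on $X$. With sufficiently accurate ML regressions, this gives root-$n$ inference on the average effect and on the effect variance that the controls leave unexplained (Theorem 5.1).

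Third, Theorems 4.2 and 4.3 determine what confounding costs when whole distributions are estimated. They assume bounded variables, logit selection and a treatment density bounded below. For the slope there is no loss in rate relative to a randomized experiment. For the intercept, the polynomial rate available under randomization deteriorates to $\log\log n/\log n$. The usual ordering is thus reversed: the law of individual effects becomes easier to estimate than the law of the untreated outcome. The upper bounds are uniform over models in which types merge, vanish or select almost identically.

**Related literature.** The exogenous RC model is studied by Beran and Hall (1992), Beran and Millar (1994), Hoderlein, Klemelä and Mammen (2010) and Holzmann and Meister (2020). The use of conditional moments that are polynomial in $W$ goes back to the first of these; see also Masten (2018). Logarithmic rates for exogenous regressors with limited variation appear in Hohmann and Holzmann (2016) and Gaillac and Gautier (2022), and the slope lower bound below is a version of that known phenomenon. Breunig (2021) and Martin (2022) add observed controls. Endogenous treatments have been handled with instruments (Florens et al., 2008; Hoderlein, Holzmann and Meister, 2017) or panels (Arellano and Bonhomme, 2012; Botosaru and Powell, 2026).

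The closest identification result is that of Kitamura and Laage (2018), who allow mixture weights to depend freely on a regressor. Within each of their types the outcome is a regression function plus an independent error, so all members of a type share one effect. Here effects vary nonparametrically within types. Their regression functions may be nonlinear, so the two models are not nested. Henry, Kitamura and Salanié (2014) use an exclusion restriction. Jun and Zincenko (2026) and Saha, Bates and Shah (2026) are recent mixture approaches to discrete confounders.

Several tools are borrowed. The rank condition and the null-space estimator adapt ideas from polynomial matrix theory (Forney, 1975) and blind channel identification (Moulines et al., 1995). Clearing logit denominators is familiar from mixtures of experts (Jiang and Tanner, 1999). The rate proof reduces to recovering a piecewise smooth function from its moments, a problem studied by Batenkov (2009). It uses the classical device of a polynomial with prescribed sign changes (Karlin and Studden, 1966). The inference step follows Chernozhukov et al. (2018).

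Section 2 treats identification and Section 3 defines the estimators. Section 4 gives rates, Section 5 covers inference and Section 6 concludes. Proofs are in the Appendix.

## 2 Model Setup and Identification

The data are i.i.d. draws of $(Y,W,X)$, where $W$ is scalar, $X$ has arbitrary dimension and
$$Y=B_0+B_1W. \tag{2.1}$$
A law $F$ on $\mathbb R^2$ has an *exponential moment* if $\int e^{t|b|}dF<\infty$ for some $t>0$.

**Assumption 1.** Given $X=x$ there is an unobserved $U\in\{1,\dots,K\}$ such that (i) $B\perp W\mid X=x,U$ and (ii) the law $F_u$ of $B$ given $X=x,U=u$ has an exponential moment.

Every object, including $K$, may depend on $x$. The value $x$ is fixed and suppressed where possible. Selection on observables is the case $K=1$.

Let $\mu$ be the law of $W$ given $X=x$, and put $\pi_u(w)=\mathbb P(U=u\mid W=w,X=x)$. The target is the joint law of $(B,W)$,
$$G(db,dw)=\sum_{u=1}^K\pi_u(w)F_u(db)\,\mu(dw). \tag{2.2}$$
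It determines the conditional RC distribution, the distribution of effects at each treatment level, and all counterfactual outcome distributions.

Let $\mathcal G_K$ be the set of laws of the form (2.2) whose components have exponential moments. Write $P_G$ for the law of $(Y,W)$ implied by $G$. The law $G$ is *identified in* $\mathcal G_K$ if $\widetilde G\in\mathcal G_K$ and $P_{\widetilde G}=P_G$ imply $\widetilde G=G$.

For $s=(s_0,s_1)\in\mathbb C^2$ define the matrix $M(s)$ with entries
$$M_{ku}(s)=\int(s_0b_0+s_1b_1)^k\,dF_u(b),\qquad k\ge0,\quad 1\le u\le K.$$
Let $M_L$ consist of rows $0,\dots,L$, and abbreviate $M(w)=M(1,w)$. Row $k$ of $M(w)$ consists of polynomials of degree at most $k$, and
$$\big(\mathbb E[Y^k\mid W=w,X=x]\big)_{k\ge0}=M(w)\pi(w). \tag{2.3}$$

**Assumption 2.** (i) If $a_1,\dots,a_K$ are polynomials and $\sum_ua_u(w)\pi_u(w)=0$ for $\mu$-almost every $w$, then all $a_u$ are zero. (ii) $M(s)$ has rank $K$ for every $s\in\mathbb C^2\setminus\{0\}$.

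For $K=1$ the assumption says only that $W$ has infinite support. In particular, binary treatments are excluded. For larger $K$, part (i) says that changes in composition cannot imitate the polynomial pattern that random coefficients produce. For real $s$, part (ii) says that the types have linearly independent laws of each potential outcome and of the slope.

Complex $s$ matter as well, as the converse below shows. To state it, add to the population a share $\varepsilon$ of individuals whose treatment is exogenous:
$$G_{\varepsilon,H}=(1-\varepsilon)G+\varepsilon\,H\otimes\mu .$$
If $H$ has an exponential moment, this law belongs to $\mathcal G_K$.

A function *decays exponentially* if it is bounded in absolute value by $Ce^{-|b|/C}$ for some $C$. The representation (2.2) is *regular* if:

- $\mu$ has bounded support and the $\pi_u$ are Lipschitz;
- the $F_u$ have $C^1$ densities $f_u$ that decay exponentially together with their gradients;
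- no type is redundant, meaning that the $\pi_u$ are linearly independent in $L^2(\mu)$ and the $F_u$ are linearly independent.

**Theorem 2.1.** *Let Assumption 1 hold.*

*(i) Under Assumption 2, $G$ is identified in $\mathcal G_K$. Moreover, $P_{\widetilde G}=P_G$ implies $\widetilde G=G$ for every $\widetilde G\in\bigcup_{K'}\mathcal G_{K'}$ whose selection probabilities satisfy Assumption 2(i).*

*(ii) Let the representation of $G$ be regular. Then Assumption 2 holds if and only if $G_{\varepsilon,H}$ is identified in $\mathcal G_K$ for all $\varepsilon\in[0,1)$ and all $H$ with an exponential moment. If it fails, then for every $\varepsilon\in(0,1)$ some such $H$ makes $G_{\varepsilon,H}$ unidentified.*

In the first statement of (i), the competing model need not satisfy Assumption 2. The second statement shows that $K$ need not be known if Assumption 2(i) is maintained. Part (i) requires no smoothness, large support or overlap between types. It identifies $G$; the individual $F_u$ are determined only up to a constant linear transformation.

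The next result gives primitive conditions.

**Proposition 2.2.** *Let Assumption 1 hold.*

*(i) Assumption 2(ii) holds, already for the matrix $M_K$, unless the moments of $F_1,\dots,F_K$ of order at most $K$ lie in a fixed proper algebraic set.*

*(ii) Let $\mu$ have infinite support and let $\pi_u=e^{h_u}/\sum_ve^{h_v}$ for real polynomials $h_u$. If no difference $h_u-h_v$ with $u\ne v$ is constant, then Assumption 2(i) holds.*

*(iii) If $\mu$ has infinite support, then among models with selection of the form in (ii) and any finite number of types, $G$ is identified without Assumption 2.*

The form in (ii) covers logit selection. It also covers treatments that are normal or Poisson within types.

**Remark 2.1.** For $K=2$, Assumption 2(ii) holds if the two mean regression lines cross at one point and the variances of $B_0+B_1w$ differ there. It fails if the types share the same slope law or differ only by a location shift. Proposition 2.2(iii) and Section 4 still cover these cases. Some restriction on the confounder is unavoidable: if $U=W$ were allowed, then $B=(Y,0)$ would fit any data.

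## 3 Estimation of Conditional Moments and Distributions

### 3.1 Moments under Nonparametric Selection

Fix $L\ge1$ and put $N=2L(L+1)$. Let $T(w,y)$ be the vector of monomials $w^jy^k$ with $j\le N$ and $k\le L$. Let $m(b)$ be the vector of monomials in $b$ of degree at most $L$. The binomial formula gives known matrices $C_r$ such that
$$T(w,b_0+b_1w)=\sum_{r=0}^{N+L}w^rC_r\,m(b). \tag{3.1}$$
Choose a vector $\rho(w)$ of functions whose first entry is $1$, and define
$$\Gamma(x)=\mathbb E[\rho(W)T(W,Y)^\top\mid X=x],\qquad \beta(x)=\mathbb E[m(B)\mid X=x].$$
Each entry of $\Gamma$ is an ordinary regression on $X$. The following steps turn $\Gamma$ into $\beta$.

**Estimation Procedure**

- **Step 1:** Let $N_1$ be the orthogonal projector onto the kernel of $\Gamma$.
- **Step 2:** Stack the matrices $N_1C_r$, $r=0,\dots,N+L$, into $A_2$. Let $N_2$ be the orthogonal projector onto the kernel of $A_2$.
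- **Step 3:** Stack the matrices $N_2C_r^\top$ into $A_3$. Put $Q=A_3^+(N_2,0,\dots,0)^\top$, where $A_3^+$ is the pseudoinverse.
- **Step 4:** Return $Q^\top\Gamma^\top e_1$, where $e_1$ is the first unit vector.

**Assumption 3.** There are constants $\kappa,C>0$ such that for every $x$:

(i) $M_L(s)$ has rank $K$ for all $s\in\mathbb C^2\setminus\{0\}$.

(ii) $\mathbb E[|\rho(W)|(1+|W|)^{N+L}\mid X=x]<\infty$. For polynomials $a_u$ of degree at most $N+L$, the equation $\mathbb E[\rho(W)\sum_ua_u(W)\pi_u(W)\mid X=x]=0$ forces all $a_u$ to vanish.

(iii) The nonzero singular values of $\Gamma(x)$, $A_2$ and $A_3$ are at least $\kappa$, and $\mathbb E[|\rho(W)T(W,Y)^\top|^2\mid X=x]\le C$.

Parts (i) and (ii) are finite-order versions of Assumption 2. Part (iii) rules out weak identification.

To apply the steps to an estimate of $\Gamma$, fix a smooth compactly supported function $\chi\ge0$ with $\chi(0)=1$ and $\chi(t)=0$ for $t\ge\kappa^2$. Replace the projector onto $\ker A$ by $\chi(A^\top A)$, and replace $A^+$ by $(A^\top A+\chi(A^\top A))^{-1}A^\top$. Call the resulting map $\Psi$. It uses $\kappa$ but not $K$.

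**Lemma 3.1.** *The map $\Psi$ is infinitely differentiable. Under Assumptions 1 and 3, $\beta(x)=\Psi(\Gamma(x))$.*

Let $\widehat\Gamma$ be any ML estimator, truncated to a fixed ball that contains the range of $\Gamma$. By the lemma, $\widehat\beta=\Psi(\widehat\Gamma)$ satisfies
$$|\widehat\beta(x)-\beta(x)|\le C\,|\widehat\Gamma(x)-\Gamma(x)|.$$
The conditional average effect therefore inherits the rate of the regressions. The selection probabilities are never estimated.

### 3.2 Distributions under Logit Selection

Fix $K$ and $\Lambda\ge1$. Let $\mathcal L$ consist of the laws (2.2) with $F_u$ supported in $[-1,1]^2$, with $\mu$ supported in $[-1,1]$, and with
$$\pi_u(w)=\frac{\gamma_ue^{\lambda_uw}}{\sum_v\gamma_ve^{\lambda_vw}},\qquad \gamma_u\ge0,\quad\sum_u\gamma_u=1,\quad|\lambda_u|\le\Lambda .$$
The quantities $\gamma_u,\lambda_u,F_u,\mu$ are unknown and may depend on $x$. Weights may be zero and types may coincide, so $K$ is only an upper bound.

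Let $d$ denote the Wasserstein distance of order one. Let $\widehat P_x$ be an ML estimate of the law of $(Y,W)$ given $X=x$. Choose $\widehat G$ from a countable dense subset of $\mathcal L$ so that
$$d(P_{\widehat G},\widehat P_x)\le\inf_{\widetilde G\in\mathcal L}d(P_{\widetilde G},\widehat P_x)+1/n. \tag{3.2}$$
Write $G_j$ and $\widehat G_j$ for the laws of $B_j$ under $G$ and $\widehat G$. With the orthonormal Legendre polynomials $q_l$ on $[-1,1]$, the density estimator is
$$\widehat f_{B_j|X}(b\mid x)=\sum_{l=0}^{k_j}q_l(b)\int q_l\,d\widehat G_j. \tag{3.3}$$

## 4 Asymptotic Analysis

Fix $c_W\in(0,1/2]$. Let $\mathcal L_0\subset\mathcal L$ consist of the laws for which $\mu$ has a density of at least $c_W$ on $[-1,1]$.

**Assumption 4.** (i) $G\in\mathcal L_0$. (ii) $\mathbb E\,d(\widehat P_x,P_G)\le C_0n^{-\varphi}$ for some $\varphi\in(0,1)$.

Any polynomial regression rate suffices for part (ii). Partition $[-2,2]\times[-1,1]$ into squares of side $h$, regress their indicators on $X$, and project the fitted vector onto the simplex in $\ell^1$. If each regression has mean absolute error $O(n^{-3\varphi})$ at $x$, uniformly over the squares, then the Wasserstein error is $O(h+h^{-2}n^{-3\varphi})$. Now take $h\asymp n^{-\varphi}$. Without controls, sample frequencies give $\varphi=1/6$.

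The rates rest on the following stability inequality.

**Proposition 4.1.** *There are $C<\infty$ and $\theta\in(0,1/2]$, depending only on $K,\Lambda,c_W$, with the following property. Let $G\in\mathcal L_0$, $\widetilde G\in\mathcal L$ and $D=d(P_G,P_{\widetilde G})$. For every polynomial $p$ of degree at most $k$ with $|p|\le1$ on $[-1,1]$, and every $\delta\in(0,1]$,*
$$\Big|\int p\,d(G_1-\widetilde G_1)\Big|\le C^{k+1}D^\theta, \tag{4.1}$$
$$\Big|\int p\,d(G_0-\widetilde G_0)\Big|\le C\delta+k!\,(C/\delta)^{k+1}D^\theta. \tag{4.2}$$

The two bounds differ for the following reason. After logit denominators are cleared, a difference of two conditional moments is a sum of polynomials times exponentials. Its Taylor coefficients are, up to factorials, the moments of a piecewise polynomial function. Slope moments correspond to the jumps of that function. Intercept moments correspond to the jumps of its $k$th derivative, which cost a factor $k!$.

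Define
$$r_{1,n}=\frac1{\log n},\qquad r_{0,n}=\frac{\log\log n}{\log n}.$$
Let $\mathcal H^\alpha$ be a Hölder ball on $[-1,1]$ of order $\alpha>0$ and radius at least one.

**Theorem 4.2.** *Let Assumption 4 hold and let $j\in\{0,1\}$. For all large $n$,*
$$\mathbb E\,d(\widehat G_j,G_j)\le C\,r_{j,n}.$$
*If in addition $f_{B_j|X}(\cdot\mid x)\in\mathcal H^\alpha$ and $k_j=\lfloor c/r_{j,n}\rfloor$ for a sufficiently small $c>0$, then*
$$\mathbb E\int_{-1}^1\big[\widehat f_{B_j|X}(b\mid x)-f_{B_j|X}(b\mid x)\big]^2db\le C\,r_{j,n}^{2\alpha}.$$
*The constants depend only on $K,\Lambda,c_W,C_0,\varphi$ and the Hölder ball.*

The first bound allows atoms, such as a mass of individuals with zero effect. None of these rates can be improved.

**Theorem 4.3.** *Let $K\ge2$ and suppose there are no controls. For $j\in\{0,1\}$ and all large $n$,*
$$\inf_{\widehat G_j}\sup_{G\in\mathcal L_0}\mathbb E\,d(\widehat G_j,G_j)\ge c\,r_{j,n},\qquad
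\inf_{\widehat f}\sup_{G\in\mathcal L_0:\,f_{B_j}\in\mathcal H^\alpha}\mathbb E\int(\widehat f-f_{B_j})^2\ge c\,r_{j,n}^{2\alpha}.$$
*For the slope, both bounds hold already when $W$ is uniform and independent of $B$. For the intercept, they hold already with uniform $W$, two types and known selection probabilities.*

Thus the minimax rate for the slope is the same with and without confounding. The intercept behaves differently. Under random assignment, the outcomes with $|W|\le n^{-1/3}$ estimate its law with Wasserstein error $O(n^{-1/3})$.

**Remark 4.1.** The estimator also tolerates misspecification. Suppose the true law is supported in $[-1,1]^3$ and lies within distance $\eta$ of $\mathcal L_0$, and keep Assumption 4(ii). The map $G\mapsto P_G$ is Lipschitz. Applying (4.1) with $p(b)=b$ to $\widehat G$ and the approximating law shows that the conditional average effect is estimated with error $O((n^{-\varphi}+\eta)^\theta)$. The exponent $\theta$ given by the proof is small and deteriorates rapidly with $K$.

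## 5 Inference

Return to the nonparametric selection of Section 3.1. Consider $\vartheta=\mathbb E[\tau(\beta(X))]$ for a twice continuously differentiable function $\tau$. Examples are $\mathbb E[B_1]$, $\mathbb E[\mathbb E[B_1|X]^2]$ and, if $L\ge2$, $\mathbb E[\operatorname{Var}(B_1|X)]$. Together they split the variance of effects into an observable and an unobservable part.

Put $\Phi=\tau\circ\Psi$ and $Z_i=\rho(W_i)T(W_i,Y_i)^\top$. Divide the sample into two halves, and let $\widehat\Gamma_i$ be the truncated estimate of $\Gamma(X_i)$ trained on the half that excludes $i$. Let $\widehat\vartheta$ and $\widehat\sigma^2$ be the sample mean and variance of
$$\Phi(\widehat\Gamma_i)+D\Phi(\widehat\Gamma_i)[Z_i-\widehat\Gamma_i].$$

**Theorem 5.1.** *Let Assumptions 1 and 3 hold, and let $\|\widehat\Gamma-\Gamma\|_{L^2(P_X)}=o_p(n^{-1/4})$ for each half. Then*
$$\sqrt n(\widehat\vartheta-\vartheta)\overset d\to N(0,\sigma^2),\qquad \widehat\sigma^2\overset p\to\sigma^2,$$
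*where $\sigma^2=\operatorname{Var}\big(\Phi(\Gamma(X))+D\Phi(\Gamma(X))[Z-\Gamma(X)]\big)$.*

The usual normal confidence intervals are therefore valid when $\sigma>0$.

## 6 Conclusion

In the linear RC model, selection on finitely many unobserved types can be separated from effect heterogeneity in a single cross section, under the two conditions of Assumption 2. With bounded variables and logit selection, such confounding leaves the minimax rate for the slope distribution unchanged.

These conclusions rely on linearity in $W$ and on a finite number of types. The minimax rates under general nonparametric selection remain open, as does the efficient computation of (3.2).

## Appendix A. Proof of Theorems

Constants $c,C$ may change from line to line. Four auxiliary lemmas are stated and proved at the end.

### Proof of Theorem 2.1(i)

Let $P_{\widetilde G}=P_G$. The two models share $\mu$, and (2.3) gives $M\pi=\widetilde M\widetilde\pi$ almost everywhere. Choose a set $I$ of $K$ rows for which $\Delta(w)=\det M_I(w)$ is not the zero polynomial. With the polynomial matrix $R=\operatorname{adj}(M_I)\widetilde M_I$,
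$$\Delta\pi=R\widetilde\pi\qquad\mu\text{-a.e.}$$
We claim that $MR=\Delta\widetilde M$ as polynomial matrices.

If $\widetilde\pi$ satisfies Assumption 2(i), the claim follows from $MR\widetilde\pi=\Delta M\pi=\Delta\widetilde M\widetilde\pi$.

Suppose instead that $\widetilde G\in\mathcal G_K$, so that $R$ is square. If $\det R\equiv0$, there is a nonzero polynomial vector $a$ with $a^\top R=0$. Then $\Delta a^\top\pi=0$, contradicting Assumption 2(i). Hence $\det R\not\equiv0$. From $(\det R)\widetilde\pi=\Delta\operatorname{adj}(R)\pi$ we obtain
$$(\det R)M\pi=\Delta\widetilde M\operatorname{adj}(R)\pi .$$
Assumption 2(i) gives $(\det R)M=\Delta\widetilde M\operatorname{adj}(R)$. Multiplying on the right by $R$ and cancelling $\det R$ proves the claim.

Thus $\widetilde M=MS$ with $S=R/\Delta$. By Lemma A.1, $S$ is constant. Comparing coefficients of $w$ shows that all mixed moments of $\widetilde F_v-\sum_uS_{uv}F_u$ vanish. This signed measure has an exponential moment, so it is zero.

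Finally, $M(w)(\pi(w)-S\widetilde\pi(w))=0$ and $M(w)$ is injective, so $\pi=S\widetilde\pi$ almost everywhere. Therefore $\sum_v\widetilde\pi_v\widetilde F_v=\sum_u\pi_uF_u$. ∎

### Proof of Theorem 2.1(ii)

Row $0$ of a moment matrix consists of ones, so each of its null vectors has entries summing to zero. Replacing every $F_u$ by $(1-\varepsilon)F_u+\varepsilon H$ therefore leaves the kernel of $M(s)$ unchanged. Assumption 2 thus passes to $G_{\varepsilon,H}$, and part (i) gives one direction.

Now let Assumption 2 fail and fix $\varepsilon\in(0,1)$. Let $H_0$ have density proportional to $e^{-|b|/C_1}$, with $C_1$ chosen below. Put $H=\frac12H_0+\frac1{2K}\sum_uF_u$. Then $G_{\varepsilon,H}$ has the representation
$$F_u^*=(1-\tfrac\varepsilon2)F_u+\tfrac\varepsilon2H_0,\qquad \pi_u^*=\frac{(1-\varepsilon)\pi_u+\varepsilon/(2K)}{1-\varepsilon/2}.$$
Since $\sum_u\pi_u=1$, the vector $\pi^*$ is an invertible constant linear transformation of $\pi$. Each part of Assumption 2 therefore holds for the starred representation exactly when it holds for the original one.

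Drop the stars. Now $\pi_u\ge c$ and $f_u\ge ce^{-|b|/C_1}$. In each case below, these bounds make the perturbed model a member of $\mathcal G_K$ for small $\eta>0$.

*Case 1: Assumption 2(i) fails.* Let $\sum_ua_u\pi_u=0$, where $a_u(w)=\sum_{j\le l}a_{uj}w^j$ are not all zero and $l\ge1$. Take a smooth compactly supported $g\ne0$ and set
$$\widetilde f_u=f_u+\eta\sum_ja_{uj}\partial_0^{l-j}\partial_1^jg .$$
The Fourier transform of $\sum_u\pi_u(w)(\widetilde f_u-f_u)$ at $(t,tw)$ is a multiple of $\sum_ua_u(w)\pi_u(w)=0$. Hence the observed law is unchanged. If the law of $(B,W)$ were also unchanged, then $\sum_ua_{uj}\pi_u=0$ almost everywhere for every $j$. This contradicts linear independence.

*Case 2: Assumption 2(i) holds and 2(ii) fails.* Then $K\ge2$ and $\mu$ has infinite support. Let $M(s)\mathbf c=0$ with $c_i\ne0$ for some $i$. Normalize $s$ to $(0,1)$ or $(1,z)$, and take $\mathbf c$ real if $s$ is real.

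Since $\sum_uc_u=0$, the function $f_{\mathbf c}=\sum_uc_uf_u$ does not depend on $C_1$. It is nonzero by regularity. Lemma A.2 gives $g\ne0$ with
$$f_{\mathbf c}=\partial_0g\quad\text{if }s=(0,1),\qquad f_{\mathbf c}=(\partial_1-z\partial_0)g\quad\text{if }s=(1,z).$$
Choose $C_1$ so that $|\nabla g|\le Ce^{-|b|/C_1}$.

Write $\mathcal D_w=\partial_1-w\partial_0$. By integration by parts, the signed density $\mathcal D_wg$ has image zero under $b\mapsto b_0+wb_1$. It is itself nonzero, because a decaying function that is constant along parallel lines must vanish. It therefore suffices to change the conditional density of $B$ given $W=w$ by a term of this kind. Densities not mentioned below are left unchanged.

(a) Let $s=(0,1)$. Set
$$r(w)=\frac{\pi_i(w)}{1+\eta wc_i},\qquad \widetilde\pi=\pi-\eta wr\mathbf c,\qquad\widetilde f_i=f_i+\eta\partial_1g .$$
Then $\widetilde\pi_i=r>0$, and the conditional density changes by $\eta r(w)\mathcal D_wg$.

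(b) Let $z$ be real. Put $z_\eta=z-\eta c_i$ and $\ell_u=1\{u=i\}-\pi_i(z_\eta)$, extending $\pi_i$ to a Lipschitz function on $\mathbb R$. Set
$$r(w)=\frac{\pi_i(w)-\pi_i(z_\eta)}{w-z_\eta},\qquad\widetilde\pi=\pi-\eta r\mathbf c,\qquad\widetilde f_u=f_u+\eta\ell_u\partial_0g,$$
with $r(z_\eta)=0$. The function $r$ is bounded uniformly in $\eta$. It is not almost everywhere zero, because a constant $\pi_i$ would contradict linear independence. Since $\ell^\top\widetilde\pi=(w-z)r$, the conditional density changes by
$$-\eta rf_{\mathbf c}+\eta(w-z)r\,\partial_0g=-\eta r(w)\mathcal D_wg .$$

(c) Let $z$ be nonreal. Put $v(w)=\operatorname{Re}(\mathbf c/(w-z))$ and set
$$r(w)=\frac{\pi_i(w)}{1+\eta v_i(w)},\qquad\widetilde\pi=\pi-\eta rv,\qquad\widetilde f_i=f_i+\eta\operatorname{Re}\partial_0g .$$
Again $\widetilde\pi_i=r>0$. The conditional density changes by $-\eta r(w)\mathcal D_w\operatorname{Re}(g/(w-z))$. The function $\operatorname{Re}(g/(w-z))$ vanishes identically for at most one real $w$, since the numbers $1/(w-z)$ for two distinct real $w$ are linearly independent over $\mathbb R$.

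In all three cases the $\widetilde\pi_u$ sum to one and the $\widetilde f_u$ integrate to one. The law of $(B,W)$ changes and the observed law does not. ∎

### Proof of Proposition 2.2

(i) Treat the moments of orders $1,\dots,K$ as free complex parameters. The pairs of parameters and points $s\in\mathbb P^1(\mathbb C)$ at which $M_K(s)$ loses rank form an algebraic set. Its projection onto the parameters is algebraic, because $\mathbb P^1$ is projective.

To see that the projection is proper, subtract the last column from the others. Choose the parameters so that the $j$th difference has $s_0^j$ in row $j$, has $s_1^{j+1}$ in row $j+1$, and has zeros elsewhere. These $K-1$ columns are independent whenever $s_0\ne0$ or $s_1\ne0$. Only the last column has a nonzero entry in row $0$, so the rank is $K$.

(ii) Consider $\sum_ja_je^{h_j}$, where the $a_j$ are nonzero polynomials and the $h_j$ have pairwise nonconstant differences. One term dominates as $w\to\infty$, and one dominates as $w\to-\infty$. The sum is analytic, so it has finitely many real zeros. It cannot vanish $\mu$-almost everywhere.

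(iii) If two such models have the same observed law, clearing denominators in (2.3) gives, for each $k$,
$$\sum_{u,v}e^{h_u(w)+\widetilde h_v(w)}\big(M_{ku}(w)-\widetilde M_{kv}(w)\big)=0\qquad\mu\text{-a.e.}$$
Group together the pairs $(u,v)$ whose exponents differ by constants. By the argument in (ii), the sum of $e^{h_u(0)+\widetilde h_v(0)}(F_u-\widetilde F_v)$ over each group has all moments zero, and hence vanishes. Thus $\sum_{u,v}e^{h_u(w)+\widetilde h_v(w)}(F_u-\widetilde F_v)=0$ for all $w$, which gives $G=\widetilde G$. ∎

### Proof of Lemma 3.1

For symmetric $A$, Fourier inversion writes $\chi(A)$ as an integral of $e^{itA}$ against a Schwartz function. Hence $A\mapsto\chi(A)$ is smooth. Also $t+\chi(t)>0$ for $t\ge0$, so $\Psi$ is smooth. By Assumption 3(iii), it agrees at $\Gamma(x)$ with Steps 1–4. Assumption 3(i) gives $K\le L+1$, so $N\ge2KL$.

Put $\beta_u=\int m\,dF_u$. For any vector $\beta$ of the same length, define $p_k^\beta(w)$ by expanding $(b_0+b_1w)^k$ and replacing each monomial in $b$ by the corresponding entry of $\beta$. The map $\beta\mapsto p^\beta=(p_k^\beta)_{k\le L}$ is linear and injective, and $p^{\beta_u}$ is column $u$ of $M_L$. Identify a vector $q$ with the polynomial vector $q(w)$ defined by $q^\top T(w,y)=\sum_kq_k(w)y^k$. By (3.1),
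$$\sum_rw^rq^\top C_r\beta=q(w)^\top p^\beta(w).$$

*Step 1.* We have $\Gamma q=\mathbb E[\rho(W)q(W)^\top M_L(W)\pi(W)\mid X=x]$. By Assumption 3(ii),
$$\ker\Gamma=\{q:q(w)^\top M_L(w)\equiv0\}.$$

*Step 2.* The kernel of $A_2$ consists of the $\beta$ with $q(w)^\top p^\beta(w)\equiv0$ for all $q\in\ker\Gamma$. It contains every $\beta_u$.

Conversely, let $\beta\in\ker A_2$. Expand a minor of order $K+1$ of $[M_L,p^\beta]$ along its last column. The result is $q(w)^\top p^\beta(w)$, where $q$ has degree at most $KL$ and $q^\top M_L\equiv0$. All these minors therefore vanish, so $p^\beta=M_Lt$ for a rational vector $t$. By Lemma A.1, $t$ is constant. Hence $\ker A_2=\operatorname{span}(\beta_1,\dots,\beta_K)$.

*Step 3.* The minors of order $K$ of $M_L(w)$ have degree at most $KL$ and no common complex zero. Choose a nonzero minor $\Delta$, and a real linear combination $\Delta^*$ of minors that vanishes at no zero of $\Delta$. Bézout's identity gives $a\Delta+a^*\Delta^*=1$ with $a,a^*$ of degree at most $KL$. Combining the corresponding adjugates gives a polynomial left inverse $V(w)$ of $M_L(w)$ of degree at most $2KL$.

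The rows of $[\beta_1,\dots,\beta_K]V(w)$ then define a solution $Q$ of
$$\sum_rw^rQ^\top C_r\beta\equiv\beta\qquad\text{for all }\beta\in\ker A_2. \tag{A.1}$$
This is the linear system $A_3Q=(N_2,0,\dots,0)^\top$. Since it is solvable, the pseudoinverse solves it.

*Step 4.* The vector $\mathbb E[m(B)\mid W=w,X=x]=\sum_u\pi_u(w)\beta_u$ lies in $\ker A_2$. By (3.1) and (A.1), it equals $Q^\top\mathbb E[T(W,Y)\mid W=w,X=x]$. Integration over $w$ finishes the proof. ∎

### Proof of Proposition 4.1

The monomial coefficients of $p$ are bounded by $C^{k+1}$. On $[-1,1]$ define
$$v(w)=\sum_u\pi_u(w)\int p(b_0+b_1w)\,dF_u,$$
and define $\widetilde v$ likewise. The function $(p(y)-\widetilde v(w))(v(w)-\widetilde v(w))$ is $C^{k+1}$-Lipschitz on $[-2,2]\times[-1,1]$. Its mean is $\int(v-\widetilde v)^2d\mu$ under $P_G$ and zero under $P_{\widetilde G}$. Hence
$$\|v-\widetilde v\|_{L^2[-1,1]}\le C^{k+1}D^{1/2}.$$

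The logit denominators $S(w)$ and $\widetilde S(w)$ lie in $[e^{-\Lambda},e^\Lambda]$. Moreover,
$$S\widetilde S\,(v-\widetilde v)=\sum_{u,u'}a_{uu'}(w)e^{(\lambda_u+\widetilde\lambda_{u'})w},\qquad a_{uu'}(w)=\gamma_u\widetilde\gamma_{u'}\int p(b_0+b_1w)\,d(F_u-\widetilde F_{u'}).$$
The polynomials $a_{uu'}$ have degree at most $k$ and coefficients bounded by $C^{k+1}$. After division by this bound, Lemma A.4 applies with $J=K^2$ and with $2\Lambda$ in place of $\Lambda$.

Replacing each $a_{uu'}$ by its constant term turns the sum into
$$S\widetilde S\,\big(\mathbb E_G[p(B_0)\mid W=w]-\mathbb E_{\widetilde G}[p(B_0)\mid W=w]\big).$$
Also $\sum|a_{uu'}(0)|\le2$. By (A.6), the difference of conditional expectations is bounded by the right side of (4.2), uniformly in $w$.

Next take $p(y)=y^k$. Replacing each $a_{uu'}$ by its coefficient of $w^k$ gives the same expression with $B_1^k$ in place of $p(B_0)$. By (A.5), this difference is at most $C^{k+1}D^\theta$.

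The conditional expectations of $p(B_0)$ and $B_1^k$ are $2\Lambda$-Lipschitz in $w$, and $d(\mu,\widetilde\mu)\le D\le CD^\theta$. Integration over $w$ proves (4.2), and proves (4.1) for monomials. Summing over the monomials of a general $p$ gives (4.1). ∎

### Proof of Theorem 4.2

By (3.2), $D=d(P_{\widehat G},P_G)$ satisfies $\mathbb ED\le Cn^{-\varphi}$. Jensen's inequality gives $\mathbb ED^{2\theta}\le Cn^{-2\varphi\theta}$.

Let $E_j(k)$ be the supremum of $|\int p\,d(\widehat G_j-G_j)|$ over the polynomials in Proposition 4.1. Fix $\alpha>0$, and take $k=k_j$ and $\delta=k^{-\alpha-1}$. For small $c$ and large $n$, the factor multiplying $D^\theta$ in (4.1) or (4.2), respectively, is at most $n^{\varphi\theta/2}$. Consequently
$$\mathbb E\,E_j(k)^2\le Ck^{-2\alpha-2}.$$

Jackson's theorem (DeVore and Lorentz, 1993) states that functions in a Hölder ball of order $\alpha$ on $[-1,1]$ are uniformly approximated by polynomials of degree $k$ with error $O(k^{-\alpha})$. Applied to Lipschitz test functions, it gives $d(\widehat G_j,G_j)\le C/k+CE_j(k)$. This proves the first claim.

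Since $|q_l|\le\sqrt{l+1}$, the integrated squared error of (3.3) is at most $(k+1)^2E_j(k)^2+Ck^{-2\alpha}$. This proves the second claim. ∎

### Proof of Theorem 4.3

For the Wasserstein bounds, read $\alpha=0$ below. Put $r=\lceil\alpha\rceil+2$ and
$$\xi_m(b)=\cos\big((m+2r+1)\arccos b\big)\,(1-b^2)^{r-1/2}\,1\{|b|\le1\}.$$
By orthogonality of the Chebyshev polynomials, the moments of $\xi_m$ of orders $0,\dots,m$ vanish. The substitution $b=\cos t$ shows that $|\xi_m|\le1$, that $\int\xi_m^2\ge c$, and that $|\xi_m^{(l)}|\le Cm^l$ for $l\le r-1$. Hence $m^{-\alpha}\xi_m$ has bounded Hölder norm of order $\alpha$.

Two densities that differ by a fixed multiple of $m^{-\alpha}\xi_m$ are at $L^2$ distance at least $cm^{-\alpha}$. When $\alpha=0$, testing against $\xi_m/m$ shows that their Wasserstein distance is at least $c/m$. By Le Cam's two-point method, it suffices to produce such a difference with $m\asymp1/r_{j,n}$ while keeping the observed laws within total variation distance $o(1/n)$.

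In the baseline model, $(B,W)$ is uniform on $[-1,1]^3$. Below, $a>0$ is a small constant and $\mathcal F$ is the Fourier transform.

*Slope.* Let $g_m$ be the convolution of $1_{[-1/2,1/2]}$ with $m$ uniform densities on $[-1/(2m),1/(2m)]$. It is supported in $[-1,1]$, and
$$0\le g_m\le1,\qquad\int g_m=1,\qquad|\mathcal Fg_m(t)|\le\min\{1,(2m/|t|)^m\}.$$
Keep $W$ independent of $B$, and add $am^{-\alpha}g_m(b_0)\xi_{24m}(b_1)$ to the density of $B$. The slope density changes by $am^{-\alpha}\xi_{24m}$.

For $|t|\le4m$ and $|w|\le1$, the vanishing moments give
$$|\mathcal F\xi_{24m}(tw)|\le\frac{2(4m)^{24m}}{(24m)!}\le2^{1-m}.$$
Using the bound on $\mathcal Fg_m$ for $|t|>4m$, we obtain
$$\int|\mathcal Fg_m(t)\,\mathcal F\xi_{24m}(tw)|\,dt\le Cm2^{-m}.$$
By Fourier inversion, the density of $Y$ given $W=w$ changes by at most $Cm2^{-m}$ on $[-2,2]$. Take $m=\lceil2\log_2n\rceil$.

*Intercept.* Represent the baseline by two identical types with $\pi_1(w)=e^w/(2+e^w)$. The share of the first type is
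$$p_1=\tfrac12\log\frac{2+e}{2+e^{-1}}\approx0.345,$$
which differs from $1/3$.

Fix a Gevrey probability density $g$ supported in $[-1,1]$, with $|g^{(l)}|\le C^{l+1}(l!)^{3/2}$ for all $l$. Let $\xi_m^{[l]}$ be the $l$-fold integral of $\xi_m$ from $-1$. For $l\le m$ it is supported in $[-1,1]$, integrates to zero and is bounded by $2^l/l!$. Define
$$h_1(b)=\xi_m(b_0)g(b_1),\qquad h_2(b)=-\frac12\sum_{l=0}^m\frac{\xi_m^{[l]}(b_0)\,g^{(l)}(b_1)}{l!}.$$
Both functions integrate to zero. They are bounded uniformly in $m$, because $\sum_lC^l(l!)^{-1/2}<\infty$.

Add $am^{-\alpha}h_u$ to the density of type $u$. The intercept density changes by $\frac a2(3p_1-1)m^{-\alpha}\xi_m$. Moreover,
$$\mathcal F\big(\pi_1(w)h_1+\pi_2(w)h_2\big)(t,tw)=\frac{e^w-\sum_{l\le m}w^l/l!}{2+e^w}\;\mathcal Fh_1(t,tw).$$
The factor on the right does not depend on $t$. The law of $Y$ given $W=w$ therefore changes by at most $C/m!$ in total variation. The smallest $m$ with $m!\ge n^2$ is of order $\log n/\log\log n$. ∎

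### Proof of Theorem 5.1

By Lemma 3.1, $\vartheta=\mathbb E\,\Phi(\Gamma(X))$, and $\Phi$ has bounded first and second derivatives on the truncation ball.

Condition on one half of the sample. For an observation in the other half, consider the difference between the score evaluated at $\widehat\Gamma$ and the score evaluated at $\Gamma$. Its mean is
$$\mathbb E\big[\Phi(\widehat\Gamma)+D\Phi(\widehat\Gamma)[\Gamma-\widehat\Gamma]-\Phi(\Gamma)\big]=O(\|\widehat\Gamma-\Gamma\|_{L^2}^2)=o_p(n^{-1/2}).$$
Its absolute value is at most $C(1+|Z|)\,|\widehat\Gamma(X)-\Gamma(X)|$. By Assumption 3(iii), its second moment is $o_p(1)$.

Chebyshev's inequality shows that replacing $\widehat\Gamma$ by $\Gamma$ changes $\widehat\vartheta$ by $o_p(n^{-1/2})$. The second-moment bound shows that it changes $\widehat\sigma^2$ by $o_p(1)$. The central limit theorem and the law of large numbers finish the proof. ∎

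### Auxiliary lemmas

**Lemma A.1.** *Let $L\le\infty$, and let $M_L(s)$ have rank $K$ for every $s\in\mathbb C^2\setminus\{0\}$. Let $t(w)$ be a vector of rational functions. If entry $k$ of $M_L(w)t(w)$ is a polynomial of degree at most $k$ for each $k$, then $t$ is constant.*

*Proof.* Suppose $t$ has a pole of order $l\ge1$ at $z\in\mathbb C$. Then $(w-z)^lt(w)\to t_0\ne0$ as $w\to z$, and $M_L(1,z)t_0=0$. This contradicts the rank condition, so $t$ is a polynomial.

Suppose its degree is $l\ge1$, with leading vector $t_0$. The coefficient of $w^{k+l}$ in row $k$ must vanish for each $k$. This says $M_L(0,1)t_0=0$, again a contradiction. ∎

**Lemma A.2.** *Let $f\in C^1(\mathbb R^2)$ decay exponentially together with its gradient, and let $\int(s^\top b)^kf(b)\,db=0$ for all $k\ge0$. Then there is $g\in C^1(\mathbb R^2)$, decaying exponentially together with its gradient, such that $f=\partial_0g$ if $s=(0,1)$ and $f=(\partial_1-z\partial_0)g$ if $s=(1,z)$. If $s$ and $f$ are real, so is $g$.*

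*Proof.* Let $s$ be real, and put $v=(1,0)$ or $v=(-z,1)$, respectively. The image of $f$ under $b\mapsto s^\top b$ has an exponential moment and all moments zero, so it vanishes. By continuity, $f$ integrates to zero on every line parallel to $v$. Put
$$g(b)=\int_{-\infty}^0f(b+tv)\,dt=-\int_0^\infty f(b+tv)\,dt .$$
On one of the two half-lines, $|b+tv|^2\ge|b|^2+t^2|v|^2$. This gives the decay of $g$ and $\nabla g$.

Let $z$ be nonreal, and identify $\mathbb R^2$ with $\mathbb C$ through $\zeta=b_0+zb_1$. Then $\partial_1-z\partial_0=(\bar z-z)\,\partial/\partial\bar\zeta$. Let $\mathcal C$ denote convolution with $1/(\pi\zeta)$, the fundamental solution of $\partial/\partial\bar\zeta$. Put $g=\mathcal Cf/(\bar z-z)$. Derivatives commute with $\mathcal C$, so it remains to bound $\mathcal Ch$ when $h$ is $f$ or one of its first partial derivatives.

By integration by parts, each such $h$ annihilates all powers of $\zeta$. The finite geometric series for the kernel then gives $\mathcal Ch=\zeta^{-k}\mathcal C(\zeta^kh)$ for every $k$. Since $|\zeta^kh|\le C^{k+1}k!\,e^{-|\zeta|/C}$, it follows that
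$$|\mathcal Ch(\zeta)|\le C\,(Ck/|\zeta|)^k .$$
Taking $k=\lfloor|\zeta|/(2C)\rfloor$ gives exponential decay. ∎

The remaining lemmas use the two-constants theorem (Ransford, 1995) in the following form. There is an absolute $\nu\in(0,1)$ such that every entire function $h$ satisfies
$$\sup_{|z|\le3}|h|\le\Big(\sup_{|z|\le4}|h|\Big)^{1-\nu}\Big(\sup_{[-1,1]}|h|\Big)^\nu. \tag{A.2}$$

**Lemma A.3.** *Let $R\ge3$ and partition $[0,R]$ into at most $J$ intervals. On each interval let $\psi$ be a real polynomial with $|\psi^{(l)}|\le1/R$ for all $l\ge0$. If $|\int_0^Rz^r\psi(z)\,dz|\le r!\,\varepsilon$ for all $r\ge0$, then*
$$\int_0^R|\psi|\le C\varepsilon^\theta .$$
*The constants $C$ and $\theta\in(0,1]$ depend only on $J$ and $R$. They do not depend on the degrees or on the lengths of the intervals.*

*Proof.* Assume $\varepsilon\le1$, since otherwise the claim is trivial. Order the intervals by their masses $\int_I|\psi|$, denoted $1\ge\eta_1\ge\eta_2\ge\cdots$, and pad the list with zeros. It suffices to show that
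$$\eta_i^{\,p}\le C(\varepsilon+\eta_{i+1}),\qquad p=3/\nu+6J. \tag{A.3}$$
Downward induction then gives the lemma with $\theta=p^{-J}$.

Fix $i$ with $\eta=\eta_i>0$, and call the first $i$ intervals *large*. Each large interval has length at least $\eta$ and contains a point where $|\psi|\ge\eta/R$. Let $I^*$ be the longest large interval, and let $\delta$ be its length.

*Counting sign changes.* For a large interval $I$, let $n_I$ be the number of interior sign changes of $\psi$. Let $\omega_I$ be the monic polynomial with a simple zero at each of them. The Lagrange remainder formula gives $|\psi|\le|\omega_I|/n_I!$ on $I$. Hence $n_I!\,\delta^{-n_I}\le R/\eta$.

Since $6^n\le e^6n!$ and $\delta^n\le R^n\le e^{R^2/2}\sqrt{n!}$, it follows that
$$(\delta/6)^{n_I}\ge c\eta,\qquad n_I!\le C\eta^{-2}. \tag{A.4}$$

*A test polynomial.* The product $\psi\prod_I\omega_I$ has constant sign on each large interval. Multiply $\prod_I\omega_I$ by a sign and by at most $J$ factors $z-\zeta$, where each $\zeta$ is an endpoint of an interval. The factors can be chosen so that the resulting polynomial $P$ satisfies $P\psi\ge0$ on every large interval.

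The degree $n$ of $P$ is at most $J+\sum_In_I$. The multinomial inequality gives $n!\le(J+1)^nJ!\prod_In_I!$. Using $A^{n_I}\le e^An_I!$ with $A=(1+R)(J+1)$, and then (A.4),
$$(1+R)^n\,n!\le C\prod_I(n_I!)^2\le C\eta^{-4J}.$$
The absolute coefficients of $P$ sum to at most $(1+R)^n$, and $|P|\le R^n$ on $[0,R]$. The moment bounds therefore imply
$$\int_{I^*}P\psi\le\Big|\int_0^RP\psi\Big|+JR^n\eta_{i+1}\le C\eta^{-4J}(\varepsilon+\eta_{i+1}).$$

*A lower bound.* By Taylor's formula, the polynomial representing $\psi$ on $I^*$ is bounded by $e^R$ on the complex disc of radius $R$ about the midpoint of $I^*$. Rescale $I^*$ to $[-3,3]$ and apply (A.2). At some point of the middle third of $I^*$,
$$|\psi|\ge\sigma:=\big(\eta/(Re^R)\big)^{1/\nu}.$$
Note that $\sigma\le\delta/3$ and $|\psi'|\le1$. Thus $|\psi|\ge\sigma/2$ on an interval of length $\sigma$ whose distance from both ends of $I^*$ is at least $\delta/6$.

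On that interval $|\omega_{I^*}|\ge|\psi|\ge\sigma/2$. Every other linear factor of $P$ has modulus at least $\delta/6\ge\eta/6$. By (A.4), the product of these other factors is at least $c\eta^{2J}$. Hence
$$\int_{I^*}P\psi\ge c\,\sigma^3\eta^{2J}.$$
Comparing the two bounds on this integral proves (A.3). ∎

**Lemma A.4.** *Let $f(w)=\sum_{j=1}^Je^{\lambda_jw}\sum_{i=0}^ka_{ji}w^i$, with real $|\lambda_j|\le\Lambda$ and real $|a_{ji}|\le1$. Write $\|f\|$ for the norm in $L^2[-1,1]$. There are $C<\infty$ and $\theta\in(0,1]$, depending only on $J$ and $\Lambda\ge1$, such that for all $|w|\le1$ and $\delta\in(0,1]$,*
$$\Big|\sum_ja_{jk}e^{\lambda_jw}\Big|\le C^{k+1}\|f\|^\theta, \tag{A.5}$$
$$\Big|\sum_ja_{j0}e^{\lambda_jw}\Big|\le C\delta\sum_j|a_{j0}|+k!\,(C/\delta)^{k+1}\|f\|^\theta. \tag{A.6}$$

*Proof.* Multiplication by $e^{(\Lambda+1)w}$ changes both sides by bounded factors. We may therefore assume $\lambda_j\in[1,R]$, where $R=2\Lambda+1$.

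The function $f$ and its derivative are bounded by $C^{k+1}$ on the complex disc $|w|\le4$. The derivative bound gives $\sup_{[-1,1]}|f|\le C^{k+1}\|f\|^{2/3}$. By (A.2) and Cauchy's inequality, every Taylor coefficient $f_l$ of $f$ at zero satisfies
$$|f_l|\le C^{k+1}\|f\|^{2\nu/3}.$$

Define
$$A_j(x)=\sum_{i=0}^ka_{ji}\frac{x^{k-i}}{(k-i)!},\qquad\psi(z)=\sum_j1\{z<\lambda_j\}A_j(\lambda_j-z),\quad z\in[0,R].$$
The beta integral gives
$$\int_0^Rz^r\psi(z)\,dz=r!\sum_{j,i}a_{ji}\frac{\lambda_j^{k+1+r-i}}{(k+1+r-i)!}=r!\,f_{k+1+r}.$$
The function $\psi$ is a polynomial on each of at most $J+1$ intervals. All its derivatives there are bounded by $Je^R$, independently of $k$. Apply Lemma A.3 to $\psi/(RJe^R)$. For a suitable $\theta$,
$$h:=\Big(\int_0^R|\psi|\Big)^{1/3}\le\min\{C,\;C^{k+1}\|f\|^\theta\}.$$

From now on, derivatives of $\psi$ are taken within the intervals. Put $t(z)=\min(z,1)e^{wz}$. This function is bounded and Lipschitz uniformly in $|w|\le1$. It satisfies $t(0)=0$ and $t(\lambda_j)=e^{\lambda_jw}$.

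*Proof of (A.5).* Since $A_j(0)=a_{jk}$,
$$\sum_ja_{jk}e^{\lambda_jw}=\int_0^R(t'\psi+t\psi').$$
It suffices to show that $\int|\psi'|\le Ch$. An interval of length at most $h$ contributes at most $Ch$. In a longer interval, each point $z$ lies in a subinterval of length $h$. Taylor expansion on that subinterval gives $|\psi'(z)|h^2/4\le h^3+Ch^3$, so $|\psi'(z)|\le Ch$.

*Proof of (A.6).* Since $(-1)^k\psi^{(k)}(z)=\sum_j1\{z<\lambda_j\}a_{j0}$,
$$\sum_ja_{j0}e^{\lambda_jw}=(-1)^k\int_0^Rt'\psi^{(k)}.$$
Intervals shorter than $\delta$ contribute at most $C\delta\sum_j|a_{j0}|$.

By the Korkin–Zolotarev theorem, a monic polynomial of degree $k$ has $L^1$ norm at least $4(|I|/4)^{k+1}$ on an interval $I$. On each remaining interval we therefore have $|\psi^{(k)}|\le k!\,(4/\delta)^{k+1}h^3$. The bound on $h$ completes the proof. ∎
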